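\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\frm}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem*{notation}{Notation}

\title{The Critical Spacing of Bounded-Range Anchors for a Unicycle
Subject to Heading Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a planar unicycle that can turn on the spot and measures
travelled distance exactly, but whose heading drifts by up to $\eps$
per unit length. It receives exact ranges only within distance $r$ of
a \emph{site}, i.e.\ a small group of anchors. We determine how far
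apart the sites may be, in the worst case over the drift and as
$\eps r\to0$. For a vehicle starting from a known pose, the critical
spacing is asymptotic to
$\frac12(r/\eps^3)^{1/4}\sqrt{\ln(1/\eps r)}$. Below it, an explicit
sweep always reaches the next site. When all the sites are farther
apart, no controller can guarantee ever reaching another one. For a
vehicle starting from an unknown pose, the critical pitch of a square
grid of sites has the smaller order $\sqrt{r/\eps}$. Grids are not
optimal for this second task: a hierarchical layout ensures global
constructibility with a density that is lower by a power of $\eps r$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A robot that relies on short-range radio anchors spends most of its
time out of their reach. It bridges the gaps by dead reckoning, whose
error grows with the distance covered. Whoever instruments the
environment must therefore decide how large the gaps can be. The
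simplest rule asks that the error accumulated between two anchors stay
below the sensing range. This rule is conservative, because a robot
that misses an anchor can search for it. The search, however, produces
further drift, and it is not obvious how much it can recover.

In this paper we find the limit imposed by this competition, over all
control strategies, for a unicycle with bounded heading drift.

\textbf{Related work:} With exact odometry, the travelled path is a
rigid body, and localisation amounts to finding one roto-translation.
This problem has been studied for pairs of
robots~\cite{zhou,jiang} and for fixed anchors with
unbounded~\cite{palopoli} or bounded~\cite{rizlcss} range. Our starting
point is the work of Riz, Palopoli and Fontanelli~\cite{riz}, who
classify the distributions of intermittent measurements that make the
roto-translation unique. They take the measurements as given, and they
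name control for global constructibility and the effect of actuation
uncertainty as directions for further research.

Under uncertainty, landmarks have been placed so as to bound the
estimation error~\cite{magnago}, and paths have been planned so as to
reduce it~\cite{ceccarelli}. The closest model is that of Lazanas and
Latombe~\cite{lazanas}, from whom we borrow the idealisation of perfect
sensing inside landmark discs and no sensing outside. They give a
complete planner for a class of motion commands with bounded
directional error. In our setting the heading error accumulates, and
the commands are arbitrary.

Our problem is also a search for an invisible moving target. The bound
$2r$ on the area swept per unit length is classical~\cite{koopman}, and
guaranteed sweeps for evaders of bounded speed are designed
in~\cite{mcgee,francos}. A site seen by a drifting vehicle is a
different kind of evader, since it moves only across the line of sight,
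at a speed proportional to its distance. Search under random motion
errors on a lattice is analysed in~\cite{martinsson}. Active
localisation from single-bit measurements is treated in~\cite{yuceel},
for linear systems without disturbances. We know of no earlier
matching bounds on the anchor spacing under accumulating heading drift.

\textbf{Paper contributions:} Let $r$ be the sensing range of a site
and $\eps$ the bound on the heading drift per unit length. We assume
exact ranges, exact travelled distance and small $\eps r$, and we allow
turns on the spot. Our main result, Theorem~\ref{thm:spacing}, is that
\begin{equation}
\label{eq:D}
D=\frac12\Bigl(\frac{r}{\eps^3}\Bigr)^{1/4}\sqrt{\ln\frac1{\eps r}}
\end{equation}
is the critical spacing for a vehicle that starts from a known pose.
For each fixed $\eta\in(0,1)$, a gap of $(1-\eta)D$ can always be
crossed. If all the gaps are at least $(1+\eta)D$, no controller can
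guarantee reaching a second site, however far the vehicle travels. By
comparison, aiming straight at a site works only up to about
$\sqrt{2r/\eps}$.

We also treat an unknown initial pose. Theorem~\ref{thm:global} gives a
necessary condition and a sufficient condition for global
constructibility, which match up to a constant factor for square grids.
Theorem~\ref{thm:sparse} shows that a hierarchical layout needs
polynomially fewer sites than any square grid. The optimal density
over all layouts remains open.

Section~\ref{sec:problem} presents the model.
Section~\ref{sec:global} deals with an unknown initial pose, and
provides two lemmas that are used again in Section~\ref{sec:known} for
a known one. Section~\ref{sec:conclusions} concludes the paper.

\section{Background and Problem Formulation}
\label{sec:problem}

We identify the plane with $\mathbb C$. The vehicle has position $P$
and heading $\theta$ in the world frame $\frm W$, and obeys
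\[
\dot P=ve^{i\theta},\qquad \dot\theta=\omega-\eps u|v|,
\]
where $v,\omega$ are the commands.

\begin{assumption}[Bounded drift]
The \emph{drift} $u$ is an unknown measurable function with $|u|\le1$.
There are no other actuation errors.
\end{assumption}

From now on, the time variable $t$ is the travelled distance. Dead
reckoning produces a unit-speed \emph{commanded path} $\gamma(t)$ in a
frame $\frm V$. The path may have corners. If $\phi$ is the difference
between the true and the dead-reckoned heading, then
\begin{equation}
\label{eq:world}
P'=e^{i\phi}\gamma',\qquad \phi'=-\eps u .
\end{equation}
For $\eps=0$ this is the rigid model of~\cite{riz}.

\begin{assumption}[Bounded range]
The \emph{layout} is a known, nonempty, locally finite set of
\emph{sites}. Each site $B$ carries three non-collinear anchors with
known positions and identities. Their ranges are available, exactly
and continuously, if and only if $|P-B|<r$. In that event we say that
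the vehicle has a \emph{fix} at $B$.
\end{assumption}

A fix determines the pose. Indeed, trilateration gives $P$ along a
short piece of path, and then~\eqref{eq:world} gives $\phi$.

A \emph{controller} is any deterministic causal rule that produces the
commands from the measurement record. As long as no measurement
arrives, it follows one fixed commanded path. In negative results we
may take this path to be infinite, since prolonging it can only help
the vehicle.

\begin{definition}
A layout is \textbf{globally constructible} if there is a controller
under which, for every initial pose and every drift, the record
determines the current pose after a finite travel.
\end{definition}

\begin{notation}
Except in the statements of the theorems, we take $1/\eps$ as the unit
of length, so that $\eps=1$ and $r$ is small. We set
\[
s=\sqrt r,\qquad \ell=\ln(1/r),\qquad\text{so that } D^2=s\ell/4 .
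\]
Lebesgue measure is denoted by $|\cdot|$. Squares are closed and
axis-parallel. Asymptotic notation refers to $r\to0$. It is uniform in
the commanded path and the layout, but may depend on the fixed
parameters $\eta,\delta$.
\end{notation}

Seen from $\frm V$, a site $B$ is the moving point
$z=\gamma+e^{-i\phi}(B-P)$, which satisfies
\begin{equation}
\label{eq:site}
z'=iu\,(z-\gamma).
\end{equation}
A fix occurs when $|z-\gamma|<r$. For a given drift, the flow
of~\eqref{eq:site} consists of roto-translations.

\begin{fact}
\label{fact:tube}
The $\rho$-neighbourhood of a curve of length $\Lambda$ has area at most
$2\rho\Lambda+\pi\rho^2$.
\end{fact}
For polygons this follows by adding one segment at a time, and in
general by approximation.

\subsection{Problem Statement}
We ask which layouts are globally constructible, and for which spacings
a vehicle with a known pose at one site can be sure of obtaining a fix
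at another. The length of the manoeuvre is not restricted.

\section{Global constructibility from an unknown pose}
\label{sec:global}

\subsection{Conditions for unconstructibility}

Fix a commanded path and the initial value of $\phi$. We call an
initial position \emph{trapped} if every drift leads from it to a fix.

\begin{lemma}
\label{lem:trap}
There is an absolute constant $C_0$ with the following property. Let
$r\le1$, $n\ge1$ and $S\ge C_0ns$, and let every square of side $S$
contain at most $n$ sites. Then the trapped positions in any square of
side $S$ have area at most $(C_0ns)^2/8$.
\end{lemma}

\begin{proof}
The functions $\phi$ are $1$-Lipschitz and the sensing discs are open.
By the Arzel\`a--Ascoli theorem, the positions trapped before a given
time form an open set, and every trapped position is trapped before
some finite time. It is therefore enough to consider a finite horizon
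$t_f$. Let $K_t(\alpha)$ be the set of positions at time $t$ from which,
if $\phi(t)=\alpha$, every drift gives a fix in $[t,t_f]$.

\paragraph*{Time windows}
Call a real Lipschitz function $\psi$ on an interval $I$ \emph{admissible}
if it vanishes at both ends and $|\psi|,|\psi'|\le1/2$. Put
\[
N(I)=\max_{\psi\text{ admissible}}\Bigl|\int_I\psi\,d\gamma\Bigr| .
\]
This quantity is continuous and nondecreasing in the right end of $I$.
Starting from $t_0=0$, let $t_{j+1}$ be the first time at which
$I_j=[t_j+\pi,t_{j+1}]$ satisfies $N(I_j)=s$. If there is no such time
before $t_f$, set $t_{j+1}=t_f$ and stop. We obtain finitely many
windows $[t_j,t_{j+1}]$.

\paragraph*{Few positions get a fix in one window}
Fix $\phi$ on a window, and let $X(t)=P(t)-P(t_j)$. We claim that the
$r$-neighbourhood $\mathcal N$ of the curve $X$ has area at most $C_1r$,
with $C_1$ absolute. By Fact~\ref{fact:tube}, we may assume $|I_j|>4$.

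If $\psi$ is admissible on $I_j$, so are $\frac12\psi\cos\phi$ and
$\frac12\psi\sin\phi$. Hence $|\int\psi\,dX|\le4s$. Choose disjoint sets
$E_+,E_-\subset I_j$ of measure one on which $\Re X$ is largest and
smallest, respectively, and take
$\psi'=\frac12(\mathbf 1_{E_-}-\mathbf 1_{E_+})$. Integration by parts
shows that $\Re X$ varies by at most $8s$ on
$I_j\setminus(E_+\cup E_-)$. The same argument applies to $\Im X$.

Thus $X$ stays in a square of side $8s$, except for a total length of at
most $4+\pi$. The boundary of this square and the part of $X$ outside
it form a compact connected set of bounded length. Such a set can be
traced by a curve at most twice as long, so Fact~\ref{fact:tube} proves
the claim.

Let $H$ be the set of positions $P(t_j)$ that get a fix in the window
under this $\phi$. For each square $Q$ of side $S$,
\begin{equation}
\label{eq:hit}
|H\cap Q|\le\int_{\mathcal N}\#\{\text{sites in }Q+p\}\,dp\le C_1nr .
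\end{equation}

\paragraph*{The drift can produce any small translation}
Consider a window other than the last, and let $\psi$ attain $N(I_j)=s$.
During the first $\pi$ units, the drift can turn $\phi$ to any angle
$\alpha$ modulo $2\pi$. On $I_j$ it can then realise either of
\[
\phi_\pm=\alpha\pm\arcsin(\lambda\psi),\qquad 0\le\lambda\le1 .
\]
Both choices end with $\phi=\alpha$, and their displacements differ by
$2i\lambda e^{i\alpha}\int\psi\,d\gamma$. By the choice of $\alpha$ and
$\lambda$, this difference can be any vector $y$ with $|y|\le s$.

Write the two displacements as $Y$ and $Y+y$, and the corresponding
sets in~\eqref{eq:hit} as $H_-$ and $H_+$. Let $E=K_{t_j}(\alpha_0)$,
where $\alpha_0$ is the value of $\phi$ at the start of the window. A
trapped position that gets no fix in the window remains trapped. Hence
\begin{equation}
\label{eq:incl}
E\cup(E+y)\subset\bigl(K_{t_{j+1}}(\alpha)-Y\bigr)\cup H_-\cup(H_++y).
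\end{equation}

\paragraph*{Backward induction}
Put $A=(C_0ns)^2/8$ and $\beta=2C_1nr$, with $C_0\ge1$ so large that
$\beta\le A$. We prove that $|K_{t_j}(\alpha_0)\cap Q|\le A$ for all
$\alpha_0$ and $Q$. For the last window this follows
from~\eqref{eq:hit}. Suppose that it holds for $j+1$, but that
$|E\cap Q|>A$. By~\eqref{eq:incl}, $|E\cap Q|\le A+\beta\le S^2/4$, and
\[
|(E+y)\cap(Q\setminus E)|\le\beta\qquad\text{for all }|y|\le s .
\]
Integrating over $y$, the pairs in $E\times(Q\setminus E)$ at distance at
most $s$ have measure at most $\pi s^2\beta$.

Tile $Q$ with equal cells of side $s'\in[s/6,s/3]$. Points in the same
cell, or in cells sharing an edge, are within distance $s$. Call a cell
\emph{heavy} if $E$ fills at least half of it, and \emph{light}
otherwise. Counting pairs within light cells shows that the area of $E$
in these cells is $O(\beta)$. Each adjacent heavy--light couple
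contributes at least $s'^4/4$, so there are $O(\beta/s^2)$ such couples.

At most half of the cells are heavy. In a finite square grid, a set of
$M$ cells that comprises at most half of the grid has at least $\sqrt M$
adjacencies with its complement~\cite{bollobas}. So there are
$O(\beta^2/s^4)$ heavy cells, and
\[
|E\cap Q|=O(\beta+\beta^2/s^2)=O(n^2r).
\]
The implied constant does not depend on $C_0$. For large $C_0$ this
contradicts $|E\cap Q|>A$.
\end{proof}

For a single site we can take $n=1$ and let $S\to\infty$. Since $z$ is an
isometric function of $P$, we obtain the following.

\begin{corollary}
\label{cor:trap}
For any commanded path and starting time, the initial values
of~\eqref{eq:site} from which every drift leads to a fix have area
$O(r)$.
\end{corollary}

\subsection{Conditions for constructibility}

The next manoeuvre is a back-and-forth sweep whose passes grow
exponentially. It exploits the fact that, by~\eqref{eq:site}, a site
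close to the vehicle moves slowly.

\begin{lemma}
\label{lem:sweep}
Fix $0<\delta\le1/100$ and let $r$ be small. Suppose that $a\ge0$,
$b\ge r$ and
\begin{equation}
\label{eq:sweepcond}
(1+a/s)\,b\,e^{(1+10\delta)a/s}\le\delta^2s/10 .
\end{equation}
There is a polygonal path of length at most $\delta$, starting within
$b/\delta$ of the origin of $\frm V$, that obtains a fix under every
drift whenever $z(0)\in[0,a]\times[-b,b]$. Along this path,
$|P(t)-P(0)|\le2(a+s)$.
\end{lemma}

\begin{proof}
Set $\rho=(1-\delta)r$, $\kappa=(1+10\delta)/s$, and
\[
\xi_k=2\rho k,\qquad w_k=(b/\delta)e^{\kappa\xi_k},\qquad k\ge-1 .
\]
Stage $k\ge0$ consists of a vertical pass at abscissa $\xi_k$, from
ordinate $(-1)^{k-1}w_{k-1}$ to $(-1)^kw_k$, followed by a horizontal
step to $\xi_{k+1}$. Its length is at most $2(1+\delta)w_k$. We stop
after the first stage $K$ with $\xi_K\ge a+\delta s$.

By~\eqref{eq:sweepcond}, $(1+a/s)w_K\le\delta s/5$. Since
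$\kappa\rho\ge s$, the total length is $\Lambda\le2w_K/s$, and so
$(a+s)\Lambda<\delta s$. While $|z-z(0)|\le\delta s$ we have
$|z'|\le|z-\gamma|\le a+s$. Consequently
\begin{equation}
\label{eq:crude}
|z-z(0)|<\delta s,\qquad |z-\gamma|\le a+s
\end{equation}
hold throughout. The second bound, applied to any point of the box,
gives the bound on $|P(t)-P(0)|$.

Write $z=x+iy$ and suppose that there is no fix. We show by induction
that $x\ge\xi_k-\rho$ at the start of stage $k$. This holds for $k=0$.
Assume it up to stage $k$, and consider a time in that stage at which
$x\le\xi_k+r$. At any earlier time, in stage $j\le k$, the induction
hypothesis and~\eqref{eq:crude} give
\[
|y'|\le|x-\Re\gamma|\le\xi_k-\xi_j+3\delta s .
\]
Using $\sum_{m\ge0}me^{-m\chi}\le\chi^{-2}$ and
$\sum_{m\ge0}e^{-m\chi}\le1+\chi^{-1}$ for $\chi>0$, we find
\begin{align*}
|y|&\le b+2(1+\delta)w_k\sum_{m\ge0}(2\rho m+3\delta s)e^{-2\kappa\rho m}\\
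&\le w_k\Bigl[\delta+(1+\delta)\Bigl(\frac1{\rho\kappa^2}+4\delta\Bigr)\Bigr].
\end{align*}
As $1/(\rho\kappa^2)\le1-15\delta$, it follows that
$|y|\le(1-9\delta)w_k<w_{k-1}$. At such times, therefore,
$|x'|\le|y-\Im\gamma|\le2w_k$. Their total contribution to the variation
of $x$ in the stage is at most $6w_k^2<\delta r$.

Suppose that $x<\xi_k+\rho$ at the end of the stage. Going backwards in
time, $x$ cannot reach $\xi_k+r$. Hence $|x-\xi_k|<r$ and $|y|<w_{k-1}$
during the whole stage. At some time in the pass we then have
$\Im\gamma=y$, which is a fix. So the stage ends with
$x\ge\xi_{k+1}-\rho$, as required. For $k=K$ this
contradicts~\eqref{eq:crude}.
\end{proof}

\begin{corollary}
\label{cor:local}
There is an absolute constant $c_0\in(0,1)$ such that, for small $r$,
some manoeuvre $\Pi_0$ of length at most $1$ obtains a fix whenever a
site lies within $c_0s$ of the initial position. During $\Pi_0$ the
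vehicle stays within $3s$ of that position.
\end{corollary}

\begin{proof}
Take $\delta=1/100$ and $a=2b=4c_0s$, with $c_0$ small enough
for~\eqref{eq:sweepcond}. Centre the box at the vehicle and drive
straight to the start of the sweep. This transfer has length at most
$202c_0s$ and moves $z$ by $O(s^2)$, so $z$ is still in the box.
\end{proof}

We now return to the original units.

\begin{theorem}
\label{thm:global}
There are absolute constants $c_0,C_0>0$ such that the following hold
for small $\eps r$.
\begin{enumerate}
\item If every point of the plane is within $c_0\sqrt{r/\eps}$ of a site,
the layout is globally constructible.
\item If the layout is globally constructible, then for every $S>0$ some
square of side $S$ contains more than $S\sqrt{\eps/r}/C_0$ sites.
\end{enumerate}
In particular, a layout whose sites are pairwise at least
$2C_0\sqrt{r/\eps}$ apart is not globally constructible, and the
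critical pitch of a square grid has order $\sqrt{r/\eps}$.
\end{theorem}

\begin{proof}
The first statement is Corollary~\ref{cor:local}. If the conclusion of
the second fails, Lemma~\ref{lem:trap} applies to the path that the
controller follows in the absence of measurements. Every square of side
$S$ then contains an initial position from which some drift avoids all
fixes. These trajectories share the empty record, and at every time
their positions form an unbounded set. For the last statement, take
$S=C_0\sqrt{r/\eps}$.
\end{proof}

\subsection{Hierarchical layouts}

The first condition of Theorem~\ref{thm:global} is far from necessary.
After a failed search, the vehicle knows that it is near a hole of the
layout, and a run of suitable length takes it away from that hole
whatever its heading. The resulting recursion is reminiscent of the
Magnus--Derek game~\cite{nedev}, in which one player chooses distances
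and the other chooses directions.

\begin{theorem}
\label{thm:sparse}
For small $\eps r$, there is a periodic, globally constructible layout
with $O((\eps r)^{-0.99})$ sites in each square of side $1/\eps$. A
globally constructible square grid has $\Omega((\eps r)^{-1})$ sites in
each such square.
\end{theorem}

\begin{proof}
The statement on grids follows from Theorem~\ref{thm:global}. Let
$h_k=14^ks$, and let $n$ be the largest index with $6h_n\le1$. The cells
of level $k$ are the squares of the lattice $6h_k\mathbb Z^2$. For
$1\le k\le n$, each of them has a \emph{hole} of level $k$, namely the
disc of radius $h_k$ at its centre. Take a square grid whose pitch
divides $s$ and lies in $[c_0s/2,c_0s]$. The sites are the points of this
grid that belong to no hole.

Let $\Pi_k$ consist of $\Pi_{k-1}$, a straight run of length $3h_k$, and
$\Pi_{k-1}$ again. By induction, during $\Pi_k$ the vehicle stays within
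$R_k=3.5h_k$ of its starting point, because $R_{k-1}=h_k/4$ and
$R_k=2R_{k-1}+3h_k$.

We claim that, if $\Pi_k$ gives no fix, then it started within $R_k$ of a
hole of level greater than $k$. For $k=0$ this follows from
Corollary~\ref{cor:local}. For $k\ge1$, let $p,p'$ be the starting points
of the two copies of $\Pi_{k-1}$. The straight run has length at most
$1/2$, so its true chord is at least $3h_k\cos(1/4)>2.9h_k$. Thus
\[
2.65h_k\le|p-p'|\le3.25h_k .
\]
Both points are within $h_k/4$ of holes of level at least $k$. If both
holes had level $k$, we would have $|p-p'|\le2.5h_k$ (same hole) or
$|p-p'|\ge3.5h_k$ (different holes). So one hole has a higher level, and
it is within $R_k$ of $p$. This proves the claim. There are no holes
above level $n$, so $\Pi_n$ always gives a fix.

A cell of level $k$ consists of $196$ cells of level $k-1$. Its hole is
centred at a vertex of these cells and has radius $7/3>\sqrt5$ times
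their side, so it contains $12$ of them. A cell of level $n$ therefore
holds $O(184^n)$ sites. Finally, $184^n\le14^{1.98n}\le r^{-0.99}$, and a
unit square meets $O(1)$ cells of level $n$.
\end{proof}

\section{Critical spacing from a known pose}
\label{sec:known}

After a straight run of length $L$, the possible positions of the site
fill a region about $L^2$ long and $L^3$ thick.
Lemma~\ref{lem:sweep} clears it when, roughly, $L^3e^{L^2/s}\le s$, i.e.\
when $L^2\le s\ell/4$. We make this precise, and then show that no
other approach path or search pattern does asymptotically better.
Throughout this section, $\eta\in(0,1)$ is fixed and $r$ is small.

\subsection{Reaching a single site}

\begin{lemma}
\label{lem:reach}
From a known pose at distance at most $(1-\eta)D$ from a site, some
commanded path obtains a fix at that site under every drift.
\end{lemma}

\begin{proof}
Let the distance be $L\le L_0=(1-\eta)D$. Choose $\frm V$ so that
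$z(0)=0$ and $\gamma(0)=-iL$, and drive straight to the origin. Since
$|z'|\le|z|+L-t$, we have $|z|\le e^LL^2/2\le L_0^2/2+L_0^3$. Since
$|\Im z'|\le|\Re z|$, we also have $|\Im z|\le L_0^3$.

Centre at the origin the box of Lemma~\ref{lem:sweep}, with
$a=L_0^2+4L_0^3$ and $b=2L_0^3$. The transfer to the start of the sweep
has length $O(L_0^2)$ and moves $z$ by $O(L_0^4)$, so $z$ remains in the
box. We have $a/s=(1-\eta)^2\ell/4+o(1)$ and
$b/s=O(r^{1/4}\ell^{3/2})$. Hence~\eqref{eq:sweepcond} holds if $\delta$
is chosen with $(1+10\delta)(1-\eta)^2<1$.
\end{proof}

\subsection{Missing a single site}

The sharp constant comes from the following inequality. In its
application, $\zeta(\tau)$ is the abscissa being searched and $q(\tau)$
is the rate of progress. The bracket is the half-width of the
uncertainty at that abscissa, which has grown while the vehicle was
searching elsewhere.

\begin{lemma}
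\label{lem:sinh}
Let $\zeta$ and $q\ge0$ be bounded measurable real functions on an
interval of length $T$. Suppose that the image under $\zeta$ of the
measure $\nu=q\,d\tau$ is at most Lebesgue measure, and has total mass
$m$. If $b,\rho>0$ and
\[
q(\tau)\Bigl[b+\int_{\tau'<\tau}|\zeta(\tau)-\zeta(\tau')|\,d\tau'\Bigr]
\le\rho^2\quad\text{a.e.},
\]
then $T\ge(b/\rho)\sinh(m/\rho)$.
\end{lemma}

\begin{proof}
The hypothesis bounds the measure $d\tau$ from below by $\rho^{-2}$ times
the bracket times $\nu$. Substituting this bound repeatedly into itself
gives $T\ge b\sum_{n\ge0}\rho^{-2n-2}I_n$, where
\[
I_n=\int_{\tau_0<\dots<\tau_n}\prod_{k=1}^n
|\zeta(\tau_k)-\zeta(\tau_{k-1})|\;d\nu^{n+1}.
\]

Consider a path that visits $n+1$ distinct points of a line, once each.
The product of its edge lengths is at least the product of the $n$ gaps
between neighbouring points. Indeed, any $k$ gaps split the points into
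$k+1$ groups, so at least $k$ edges span one or more of these gaps. By
Hall's marriage theorem, the gaps can be matched to distinct edges that
span them.

The product of the gaps is a symmetric function of the points, and the
measures have no atoms. Therefore
\[
I_n\ge\int_{x_0<\dots<x_n}\prod_{k=1}^n(x_k-x_{k-1})\;d(\zeta_*\nu)^{n+1}.
\]
The distribution function of $\zeta_*\nu$ is $1$-Lipschitz and carries
this measure to Lebesgue measure on $[0,m]$. So $I_n$ is at least the
same integral for Lebesgue measure on $[0,m]$, which equals
$m^{2n+1}/(2n+1)!$. Summing over $n$ gives the result.
\end{proof}

\begin{lemma}
\label{lem:miss}
Let $L=(1+\eta)D$ and $d=L/\ell$. Let $z(0)=0$, and let $\gamma$ be any
commanded path with $|\gamma(0)|=L$. Then some drift prevents a fix at
this site forever. It can be chosen to vanish on $[t_1,t_2]$, where
$t_1=L-d$ and $t_2\ge t_1$ is the first time at which $|\gamma|=d$.
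\end{lemma}

\begin{proof}
If $t_2=\infty$, take $u=0$. Otherwise, we construct a two-parameter
family of drifts and show that the vehicle cannot deal with all of
them. We use the scales
\[
a=(1+\eta)D^2,\quad g=s\ell^{-1/8},\quad h=s\ell^{-1/4},\quad
T=\ell^{-3/2}.
\]
Note that $a=o(d)$, that $La=o(h)$, and that $d^2+aT=O(s\ell^{-1/2})$.

\paragraph*{An arc of possible positions}
Apply a constant drift $\lambda\in[-1,1]$ on $[0,t_1]$, and zero drift on
$[t_1,t_2]$. The site is then at
\[
z_\lambda=-i\lambda\int_0^{t_1}e^{i\lambda(t_1-t)}\gamma(t)\,dt=O(L^2).
\]
There is no fix up to $t_1$, since $|z-\gamma|\ge L-t$, nor on
$[t_1,t_2]$, since $|\gamma|\ge d$.

Put $A=-i\int_0^{t_1}\gamma\,dt$. Projecting $\gamma$ on the direction of
$\gamma(0)$ gives $|A|\ge(L^2-d^2)/2$. Moreover,
$\partial_\lambda z_\lambda=A+O(L^3)$ and
$\partial_\lambda^2z_\lambda=O(L^3)$. Rotate $\frm V$ so that $A>0$. As
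$L^2=(1+\eta)a$, the points $z_\lambda$ include a graph
$\{x+if(x):|x|\le a/2+s\}$, with
\[
f(0)=0,\qquad f'=O(L),\qquad f''=O(1/L).
\]

\paragraph*{The family of drifts}
Call a time \emph{active} if it lies in $[t_2,t_2+d/2]$, or if it is
later and $|\gamma|\le2a$. Let $\tau$ be the elapsed active time, and put
$\tau_0=d/2$. We follow the motion until $\tau=T$, or forever if this
value is not reached. Let $T_*\le T$ be the final value of $\tau$.

The drift will vanish at inactive times after $t_2$. The flow $G_t$
of~\eqref{eq:site} from time $t_2$ then has rotation angle at most $\tau$,
and $|G_t(0)|\le\int|u\gamma|\le d^2+2aT$. Hence
\begin{equation}
\label{eq:flow}
|G_t^{\pm1}(p)-p|\le\tau|p|+d^2+2aT .
\end{equation}
This is $O(s\ell^{-1/2})$ when $|p|\le2a$, and also when $t$ is active
and $p=\gamma(t)$. In particular, a point of the arc can produce a fix
only at an active time with $\tau>\tau_0$.

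Pack $[-a/2,a/2]$ with intervals $J_j$ of length $h$, called
\emph{blocks}, separated by gaps of length $s\ell^{-3/8}$. Their total
length is $(1-o(1))a$. Let $x_j$ be the centre of $J_j$. With
$\xi=\Re\gamma$, define at active times
\begin{align*}
k(x,\tau)&=x-\xi+f'(x)\bigl(f(x)-\Im\gamma\bigr),\\
w_j(\tau)&=\int_0^\tau|k(x_j,\tau')|\,d\tau' .
\end{align*}
Since $\partial_xk=1+O(d/L)\ge1/2$, any two blocks satisfy
$w_j(\tau)+w_{j'}(\tau)\ge\tau|x_j-x_{j'}|/2$. Thus, for all $M,\tau>0$,
\begin{equation}
\label{eq:thin}
\sum_{j:\;w_j(\tau)\le M\tau}|J_j|\le4M+h .
\end{equation}
Discard the blocks with $w_j(\tau)\le2g\tau$ at any of the $O(\ell)$
times $\tau=2^n\tau_0\le T_*$, $n\ge0$. By~\eqref{eq:thin}, their total
length is $O(g\ell)=o(a)$. The remaining blocks satisfy
$w_j(\tau)\ge g\tau$ on $[\tau_0,T_*]$, and therefore
\begin{equation}
\label{eq:floor}
h\tau=o\bigl(w_j(\tau)\bigr)\quad\text{uniformly on }[\tau_0,T_*].
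\end{equation}

For $x$ in a remaining block $J_j$ and $\mu\in[-1,1]$, start from
$x+if(x)$ and apply the drift $u=\mu\sigma_j$. Here
$\sigma_j=\operatorname{sign}k(x_j,\cdot)$ at active times, and
$\sigma_j=0$ otherwise. We give the parameters $(x,\mu)$ the measure
$\frac12dx\,d\mu$, which we call \emph{mass}. By~\eqref{eq:flow}, points
issued from different blocks always stay more than $4r$ apart.

\paragraph*{Density of the mass}
We claim that, for $\tau\ge\tau_0$, the mass of block $j$ is spread over
the plane with density at most
\begin{equation}
\label{eq:density}
(1+o(1))/\bigl(2w_j(\tau)\bigr).
\end{equation}
Let $G_{\mu,t}$ be the flow for the drift $\mu\sigma_j$, and put
$\vartheta(t)=\int_{t_2}^t\sigma_j$. Fix a point $p$ occupied by the
block at time $t$, and let $Z(\mu)=G_{\mu,t}^{-1}(p)$.
From~\eqref{eq:site},
\begin{align*}
P_\mu(t)&:=G_{\mu,t}^{-1}(\gamma(t))
=\gamma(t_2)+\int_{t_2}^te^{-i\mu\vartheta}\,d\gamma,\\
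Z(\mu)&=P_\mu(t)+e^{-i\mu\vartheta(t)}\bigl(p-\gamma(t)\bigr).
\end{align*}
Differentiating and integrating by parts, we get
\[
\partial_\mu Z=-i\int_{t_2}^t\sigma_jW\,dt',\qquad
W(t')=Z(\mu)-P_\mu(t').
\]
The function $F(\mu)=\Im Z-f(\Re Z)$ therefore satisfies
\[
F'(\mu)=-\int_{t_2}^t\sigma_j\bigl[\Re W+f'(\Re Z)\Im W\bigr]dt' .
\]
By~\eqref{eq:flow}, $Z(\mu)=x_j+if(x_j)+O(h)$ for all $\mu\in[-1,1]$, and
$P_\mu=\gamma+O(h)$ at active times. At these times $W=O(d)$, and also
$f'(\Re Z)=f'(x_j)+O(h/L)$. So the bracket equals $k(x_j,\cdot)+O(h)$,
and~\eqref{eq:floor} gives
\[
-F'(\mu)=w_j(\tau)+O(h\tau)=(1+o(1))\,w_j(\tau).
\]
Hence $F$ has only one zero, and the map
$(x,\mu)\mapsto G_{\mu,t}(x+if(x))$ is injective on the block. Up to a
common rotation, its partial derivatives are $1+if'(x)$ and
$-\partial_\mu Z$. Its Jacobian thus has modulus $|F'(\mu)|$, which
proves~\eqref{eq:density}.

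\paragraph*{Mass lost to fixes}
Let $m_j(\tau)$ be the mass of block $j$ that has produced a fix by
active time $\tau$. For $t\le t'\le t+\Delta$,
equation~\eqref{eq:site} gives
\[
\bigl|\,|z(t')-\gamma(t')|-|z(t)-\gamma(t')|\,\bigr|\le\Delta^2 .
\]
Consider a point with no fix up to $t$ and a fix in $(t,t+\Delta]$. At
time $t$ it is within $r+\Delta^2$ of $\gamma([t,t+\Delta])$, but outside
the sensing disc around $\gamma(t)$. By Fact~\ref{fact:tube}, this region
has area at most $2r\Delta+O(\Delta^2)$. So $m_j$ is Lipschitz, and
\begin{equation}
\label{eq:rate}
m_j'(\tau)\le(1+o(1))\,r/w_j(\tau)\quad\text{a.e.}
\end{equation}

At almost every time, at most one $m_j'$ is positive, and for that block
$|\xi-x_j|\le h$. Put $q=\sum_jm_j'$. Define
$\zeta(\tau)=\min J_j+m_j(\tau)$ when $m_j'(\tau)>0$, and $\zeta=\xi$
when $q=0$. Then $|\zeta-\xi|\le2h$. The image of $q\,d\tau$ under $\zeta$
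is Lebesgue measure on a union of initial segments of the blocks.

For $\tau'>\tau_0$ we have $k(x_j,\tau')=x_j-\xi(\tau')+O(La)$. Together
with~\eqref{eq:floor} and~\eqref{eq:rate}, this yields
\[
q(\tau)\Bigl[h\tau_0+\int_{\tau_0}^\tau|\zeta(\tau)-\zeta(\tau')|\,d\tau'\Bigr]
\le(1+o(1))\,r .
\]
Apply Lemma~\ref{lem:sinh} on $[\tau_0,T_*]$. Since
$Ts/(h\tau_0)=O(r^{-1/4})$, the total lost mass is at most
\[
(1+o(1))\,s\operatorname{arsinh}\frac{2Ts}{h\tau_0}
\le(1+o(1))\frac{s\ell}4=(1+o(1))D^2 .
\]
A mass of at least $(\eta-o(1))D^2$ therefore survives.

\paragraph*{Survival forever}
If $\tau$ never reaches $T$, any survivor proves the lemma. Otherwise,
consider the first time at which $\tau=T$. Remove the blocks with
$w_j(T)\le\eta D^2T/16$. By~\eqref{eq:thin}, a surviving mass of at least
$\eta D^2/2$ remains. By~\eqref{eq:density}, its density is at most
$16/(\eta D^2T)$. It thus occupies an area of at least
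\[
\eta^2D^4T/32=\eta^2r\sqrt\ell/512 .
\]
For small $r$ this exceeds the bound of Corollary~\ref{cor:trap}. Hence
some survivor has a continuation that never produces a fix.
\end{proof}

\subsection{More sites}

It remains to exclude that a vehicle, having missed one site, profits
from trying others. This leads to our main result.

\begin{theorem}
\label{thm:spacing}
Fix $\eta\in(0,1)$, let $D$ be given by~\eqref{eq:D}, and let $\eps r$ be
sufficiently small in terms of $\eta$. Suppose that the vehicle starts
from a known pose within range of a site $B_0$.
\begin{enumerate}
\item For every site $B$ with $|B-B_0|\le(1-\eta)D$, some commanded path
obtains a fix at $B$ under every drift.
\item If the sites are pairwise at least $(1+\eta)D$ apart, then for
every controller there is a drift under which the vehicle never obtains
a fix at a site other than $B_0$.
\end{enumerate}
\end{theorem}

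\begin{proof}
Since $r=o(D)$, the first statement follows from Lemma~\ref{lem:reach}
with $\eta/2$. For the second, use Lemma~\ref{lem:miss} with $\eta/2$, so
that $L=(1+\eta/2)D$ and $d=L/\ell$.

\paragraph*{A fixed commanded path}
Suppose that the vehicle starts within $2d$ of $B_0$ and follows a fixed
path. We avoid all fixes at other sites by modifying the drift in
stages. Each stage has a time $\bar t$, a site $B$ and a drift $U$ with
the following properties:
\begin{itemize}
\item up to $\bar t$ there is no fix, except possibly at $B_0$;
\item $|P(\bar t)-B|\le2d$;
\item after $\bar t$ there is no fix at $B$, unless $B=B_0$.
\end{itemize}
Initially, $\bar t=0$, $B=B_0$ and $U=0$.

If after $\bar t$ the vehicle never comes within $d/2$ of a site other
than $B$, we are done. Otherwise, let $t^*$ be the first time at which it
does, and let $B'$ be that site. Since $|P(\bar t)-B'|>L$, there is a
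last time $t_0\in(\bar t,t^*)$ with $|P(t_0)-B'|=L$. Put
$t_1=t_0+L-d<t^*$.

Any change of $U$ confined to $[t_0,t_1]$ alters the heading by at most
$2L$, and the position on that interval by at most $L^2$. It moves the
subsequent trajectory rigidly. The original trajectory stays within $L$
of $B'$ on $[t_0,t^*]$, so on this interval it is displaced by at most
$5L^2<d/2$.

First replace $U$ by zero on $[t_0,t_1]$. The new trajectory reaches
distance $d$ from $B'$ at a first time $t_2\in[t_1,t^*]$. Set the drift
to zero after $t_2$ as well. Regard the resulting trajectory, from
$t_0$ onwards, as a commanded path, and apply Lemma~\ref{lem:miss} to it
and to $B'$. The drift $u$ given by the lemma vanishes on $[t_1,t_2]$.
Drifts add in~\eqref{eq:world}, so $u+U\mathbf 1_{[t_1,t_2]}$ is a drift
of modulus at most one for the original path after $t_0$, and it avoids
$B'$ forever.

Up to $t_2$, this drift differs from $U$ only on $[t_0,t_1]$. On
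$[t_0,t_2]$ the vehicle is therefore within $L+5L^2$ of $B'$, and out of
range of all other sites. At $t_2$ it is within $2d$ of $B'$. This gives
the next stage, with time $t_2$ and site $B'$. Each stage leaves the
drift before $\bar t$ unchanged and advances $\bar t$ by at least $L-d$.
The process thus defines the required drift for all times.

\paragraph*{Feedback}
Given a controller, apply zero drift until the vehicle is at distance
$2r$ from $B_0$. From then on, the controller follows a fixed path until
the next measurement. Apply the drift constructed above for that path.
The next fix, if there is one, is at $B_0$, and then we start again. Each
cycle takes a travel of at least $r$, so the cycles do not accumulate.
\end{proof}

\begin{remark}
Consider a square grid with pitch between $2C_0\sqrt{r/\eps}$ and
$(1-\eta)D$. A vehicle that knows its pose at one site can reach any
other, one gap at a time. A vehicle that does not know its pose may
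never obtain a single measurement. The ratio between the two ends of
this range has order $(\eps r)^{-1/4}\sqrt{\ln(1/\eps r)}$, which
quantifies the value of the initial information.
\end{remark}

\begin{remark}
The negative results remain valid if further unknown errors are allowed
in speed or ranging, if ranges are sampled, or if the turning radius is
bounded below, since each change only restricts the vehicle. The
positive results are proved for the model of Section~\ref{sec:problem}
only. Our error terms decay as powers of $1/\ln(1/\eps r)$,
so~\eqref{eq:D} is an asymptotic law and should not be read as a
numerical design rule.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

For a unicycle with bounded heading drift, we have found the asymptotic
spacing, including its constant, at which guaranteed travel between
bounded-range sites becomes impossible. A straight approach followed by
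an exponentially widening sweep attains it. For an unknown initial
pose, we have found the order of the critical pitch of a square grid,
and shown that hierarchical layouts can be polynomially sparser.

Over all globally constructible layouts, the least possible peak number
of sites in a square of side $1/\eps$ lies between the orders
$(\eps r)^{-1/2}$ and $(\eps r)^{-0.99}$, by Theorems~\ref{thm:global}
and~\ref{thm:sparse}. Its exponent remains to be determined, as do the
corresponding laws for random drift and for motion in space.

\end{document}
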